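# On Exact Recovery via Weight Decay for Over-Parameterized Tensor Factorization in the Overcomplete Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is commonly used to make an over-parameterized tensor factorization discard its superfluous components. It has not been known whether it keeps the right ones once the rank exceeds the dimension. We prove that it does for a random third-order teacher with comparable weights and rank up to $d^2/\mathrm{polylog}(d)$, which is optimal up to the logarithmic factor. At every width at least the rank, each minimum-norm factorization consists of exactly the teacher's components. The same conclusion holds when an overcomplete teacher is observed only through a number of samples that is nearly linear in its number of parameters. The penalty induced by weight decay remains non-convex at infinite width, so convex duality alone does not apply. Our key tool is a dual certificate that adapts to the competing factorization.

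## 1. Introduction

A rank decomposition of a third-order tensor is a network of multiplicative units. Such models appear in the method of moments, in knowledge-base completion and in bilinear layers. The rank is rarely known, so one fits more units than necessary and penalizes the squared norm of the parameters. Bazerque et al. (2013) showed that this weight decay is an $\ell_{2/3}$ penalty on the magnitudes of the units, and proposed it as a surrogate for rank. Fan et al. (2023) developed the corresponding $\ell_p$ penalties and gave error bounds for completion and robust PCA. This leaves a basic question: *does weight decay select the low-rank decomposition?*

For orthogonal components the answer is yes, by flattening the tensor into a matrix. To our knowledge, no such result was available in the overcomplete setting, where the rank $r$ exceeds the dimension $d$. There are two natural approaches, and neither suffices.

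(i) A flattening has rank at most $d$. For components of unit size it certifies an $\ell_p$ cost of order at most $d^{1-p/2}r^{p/2}$, whereas the teacher costs $r$.

(ii) Convex duality treats $p=1$, the tensor nuclear norm. Here Kivva and Potechin (2020) proved exact recovery of random components for $r\le d^{3/2}/\mathrm{polylog}(d)$. However, optimality for $p=1$ does not imply optimality for $p<1$. The standard eight-term decomposition of $2\times2$ matrix multiplication attains the nuclear norm (Derksen, 2016), yet the seven-term decomposition of Strassen (1969) is cheaper for all small $p$. In general, a concave penalty makes a few very large, nearly cancelling units inexpensive, and these must be excluded.

Our contributions are as follows.

- For each fixed $p\in(0,1)$, a random decomposition of rank up to $d^2/\mathrm{polylog}(d)$ is the unique minimizer of the $\ell_p$ cost among decompositions of every length. The case $p=2/3$ is weight decay. The conclusion fails above a constant multiple of $d^2$.
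- The recovery is stable. The excess cost and the fitting error bound the distance to the teacher's components.
- Minimum-norm interpolation recovers the teacher exactly from $d\max\{r,d\}\log^5d$ Gaussian samples, however wide the student is.

### 1.1 Other Related Works

**Dual certificates.** Certificates with prescribed values and derivatives on the true support are standard in sparse recovery of measures (Duval and Peyré, 2015). For homogeneous units these conditions reduce to one gradient equation per unit. Li et al. (2016) use this for tensors, and Akiyama and Suzuki (2021) use it for ReLU teachers. Our fixed certificate solves such equations. We construct it by a variant of the golfing scheme of Gross (2011), in which fresh coordinates of the teacher replace fresh samples.

**Identifiability and computation.** A generic decomposition with at most $d^2/16$ terms is unique among decompositions of that length (Chiantini and Ottaviani, 2012). This does not compare it with longer decompositions of smaller norm. Razin et al. (2021) study the bias of gradient flow toward low tensor rank. Our results concern global minimizers and do not give an efficient algorithm. Wein (2023) gives evidence, in a symmetric model, that decomposition is hard beyond rank $d^{3/2}$.

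### 1.2 Notations

We write $[r]=\{1,\dots,r\}$ and $\ell=\log d$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. For a tensor $Q$ we put $Q(x,y,w)=\langle Q,x\otimes y\otimes w\rangle$, and we also regard $Q$ as a $d\times d^2$ matrix.

## 2. Problem Settings

**Teacher-student model.** The teacher is
$$T^\circ=\sum_{i=1}^r\lambda_i\,a_i\otimes b_i\otimes c_i,\qquad a_i,b_i,c_i\in\mathbb S^{d-1}.$$
A student of width $M$ has parameters $\Theta=(\theta_{j1},\theta_{j2},\theta_{j3})_{j\le M}\in(\mathbb R^{3d})^M$ and represents $T_\Theta=\sum_j\theta_{j1}\otimes\theta_{j2}\otimes\theta_{j3}$. We write each nonzero unit as $\mu_j\,x_j\otimes y_j\otimes w_j$, with unit vectors and $\mu_j>0$.

**Weight decay.** For $p\in(0,1)$ let
$$R_p(\Theta)=\sum_j\mu_j^p,\qquad R_p^\circ=\sum_i\lambda_i^p .$$
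The AM–GM inequality gives
$$\|\Theta\|^2\ge3R_{2/3}(\Theta),\tag{1}$$
with equality exactly when the three vectors of every unit have equal norms.

**Distance to the teacher.** Let $\pi$ range over partial matchings between student units and teacher components. We define
$$\mathrm{dist}(\Theta)=\min_\pi\Big\{\sum_{(j,i)\in\pi}\|\mu_jx_j\otimes y_j\otimes w_j-\lambda_ia_i\otimes b_i\otimes c_i\|^2+(r-|\pi|)+\sum_{j\text{ unmatched}}\mu_j^p\Big\}.$$
This vanishes exactly when the nonzero student units are the $r$ teacher components, each occurring once.

## 3. Global Minima under Full Observation

**Assumption 3.1.** The vectors $a_i,b_i,c_i$ are independent and uniform on $\mathbb S^{d-1}$. The weights $\lambda_i\in[1,\kappa]$ are deterministic.

### 3.1 Main Result 1: Exact and Stable Recovery

**Theorem 3.2.** *For $p\in(0,1)$ and $\kappa\ge1$ there are constants $C_0,C,d_0$ with the following property. Suppose that Assumption 3.1 holds, $d\ge d_0$ and $r\le d^2/\ell^{C_0}$. Then, with probability at least $1-d^{-10}$, every student of every width satisfies*
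$$R_p(\Theta)-R_p^\circ\ \ge\ C^{-1}\,\mathrm{dist}(\Theta)-C\sqrt r\,\|T_\Theta-T^\circ\|.\tag{2}$$

The proof is in Appendices A and B. Combining (1) and (2) gives the following.

**Corollary 3.3.** *Take $p=2/3$ and $M\ge r$. On the event of Theorem 3.2, every minimizer of $\|\Theta\|^2$ subject to $T_\Theta=T^\circ$ has exactly $r$ nonzero units, which are the teacher components. If $\|\widetilde T-T^\circ\|\le\xi$, every minimizer subject to $\|T_\Theta-\widetilde T\|\le\xi$ has $\mathrm{dist}(\Theta)=O(\sqrt r\,\xi)$.*

The exponent $2$ in the rank bound is optimal.

**Proposition 3.4.** *Under Assumption 3.1, if $r\ge C(p,\kappa)d^2$, then with probability at least $0.99$ some exact decomposition costs less than the teacher.*

*Proof.* Since $\mathbb E\|T^\circ\|^2\le\kappa^2r$, we have $\|T^\circ\|\le10\kappa\sqrt r$ with this probability. Decompose $T^\circ$ into its $d^2$ fibres. By Hölder's inequality the cost is at most $d^{2-p}(10\kappa\sqrt r)^p<r$. ∎

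**Proof Strategy: Adaptive Dual Certificate.** We first construct a tensor $P$ that reproduces the first-order variation of the cost at every teacher component. It accounts exactly, to first order, for student units that are close to the teacher.

We then correct $P$ using the inverse of an $r\times r$ kernel matrix formed from the student's last two factors. This is the variational form of a spectral penalty (Argyriou et al., 2007). Each unit of moderate size contributes only polylogarithmically many entries to the kernel. The corrections therefore form a small family, on which the vectors $a_i$ behave as if they were orthonormal, even for $r\gg d$.

Very large units are few. We control their sum as one low-rank tensor, without bounding its individual terms. What remains is an inequality for $r\times r$ matrices. For an exact fit, every error is $o(1)$ times the student's deviation from the teacher, which is why the recovery is exact.

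## 4. Global Minima from Finitely Many Samples

**Assumption 4.1.** We observe $(g_t,g_t',g_t'')$ and the label $T^\circ(g_t,g_t',g_t'')$ for $t\in[n]$. The inputs are independent $N(0,I_d)$ vectors, independent of the teacher.

### 4.1 Main Result 2: Exact Recovery by Interpolation

**Theorem 4.2.** *Suppose that the hypotheses of Theorem 3.2 and Assumption 4.1 hold, that $d$ is sufficiently large, and that $n\ge d\max\{r,d\}\ell^5$. With probability at least $1-2d^{-10}$, every student that fits all labels and has $R_p(\Theta)\le R_p^\circ$ satisfies $\mathrm{dist}(\Theta)=0$. In particular, taking $p=2/3$, every minimum-norm interpolant of any width $M\ge r$ consists of exactly the teacher components.*

The proof is in Appendix C. For $r\ge d$ the sample size matches the teacher's $r(3d-2)$ parameters up to logarithms.

## 5. Conclusion

Weight decay selects the true decomposition of a random third-order tensor up to the optimal rank, apart from logarithmic factors. It does so at any sufficient width and, for overcomplete teachers, from a nearly linear number of samples. Our proof requires a bounded ratio of weights. Removing this assumption and treating symmetric tensors remain open.

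## A. Proof of Theorem 3.2

### A.1 Preliminaries

Put $q=p/(2-p)$, $\delta=\ell^{-2}$ and $\tau=\ell^{-D}$, where $D$ is sufficiently large in terms of $p$. A constant $\varepsilon\in(0,1/4)$, depending only on $p$ and $\kappa$, is chosen in Section A.5. Constants $C$ depend only on $p,\kappa$, and constants $C_\varepsilon$ may also depend on $\varepsilon$. Asymptotics refer to $d\to\infty$ and are uniform over students.

Let $z_i=b_i\otimes c_i$. Let $A$ and $Z$ have columns $a_i$ and $z_i$, and put $\Lambda=\mathrm{diag}(\lambda_i)$ and $P_0=A\Lambda^{p-1}Z^\top$. Define the tangent spaces and a norm by
$$\mathcal T_i=\{u\otimes b_i\otimes c_i+a_i\otimes u'\otimes c_i+a_i\otimes b_i\otimes u''\},\qquad
\|P\|_{\rm lr}=\sup_{Q\ne0}\frac{\langle P,Q\rangle}{\sqrt{\operatorname{rank}Q}\,\|Q\|},$$
where $\operatorname{rank}$ is tensor rank.

Put $n_0=\lceil2\ell^2/\tau^2\rceil$. Let $\mathcal C$ consist of the $d\times r$ matrices $x\,(Z^\top(y\otimes w)-v)^\top$, where $x,y,w\in\mathbb R^d$ and $v$ has at most $n_0+1$ nonzero entries. Let $\mathcal C_s$ consist of the sums of at most $s$ such matrices.

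Let $V_*=[\Lambda^{1-p/2},0]\in\mathbb R^{r\times d^3}$. Let $\mathcal V_m$ be the set of matrices with entries in $[-d,d]$ that differ from $V_*$ in at most $m$ entries. For such a matrix $V$, write $V_{[r]}$ for its first $r$ columns. Put $K=VV^\top$, and obtain $K_\varepsilon$ by raising every eigenvalue of $K$ below $\varepsilon$ to $\varepsilon$. Define
$$G=\Lambda K_\varepsilon^{-1},\qquad G'=G-\Lambda^{p-1},\qquad W=GV_{[r]}-\Lambda^{p/2}.$$
Then $\|G\|_{\rm op},\|GV\|_{\rm op}\le\kappa/\varepsilon$, and $G'=W=0$ when $V=V_*$. Moreover,
$$\|G(V)-G(\tilde V)\|\le C_\varepsilon\|(I+VV^\top)^{-1}-(I+\tilde V\tilde V^\top)^{-1}\|\le C_\varepsilon\|V-\tilde V\|.\tag{3}$$
The first inequality holds because $1/\max\{t,\varepsilon\}$ is a Lipschitz function of $1/(1+t)$, and scalar Lipschitz bounds extend to symmetric matrices in Frobenius norm. The second follows from the resolvent identity and $\|(I+VV^\top)^{-1}V\|_{\rm op}\le1/2$.

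The next proposition, proved in Appendix B, contains all the probabilistic input.

**Proposition A.1.** *If $C_0$ is large enough in terms of $D$, then for large $d$ the following hold with probability at least $1-d^{-10}$.*

**(P1)** $|\langle a_i,a_l\rangle|\le d^{-1/3}$ for $i\ne l$.

**(P2)** For all $Y_i,Y_i'\in\mathcal T_i$,
$$\Big|\sum_{i\ne l}\langle Y_i,Y_l'\rangle\Big|\le\tau\Big(\sum_i\|Y_i\|^2\Big)^{1/2}\Big(\sum_i\|Y_i'\|^2\Big)^{1/2}.$$

**(P3)** There is a tensor $P$ with $\langle P,Y\rangle=\lambda_i^{p-1}\langle a_i\otimes z_i,Y\rangle$ for all $i$ and $Y\in\mathcal T_i$. It satisfies $\|P-P_0\|_{\rm lr}\le\tau$ and $\|P\|\le2\sqrt r$.

**(P4)** For every unit vector $\zeta=y\otimes w$ there is $v(\zeta)\in\mathbb R^r$ with at most $n_0$ nonzero entries such that
$$\|v(\zeta)\|_1\le1,\qquad\|v(\zeta)\|_\infty\le\|Z^\top\zeta\|_\infty,\qquad\|Z^\top\zeta-v(\zeta)\|\le\tau.$$

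**(P5)** For all integers $s\ge1$, $S\in\mathcal C_s$ and $V\in\mathcal V_{sd}$,
$$|\langle AG,S\rangle|\le C\sqrt{s\ell}\,\big(\|SG^\top\|+d^{-5}\|S\|\big).$$

**(P6)** For all tensors $Q$ and $\omega\in\mathbb R^r$,
$$|\langle A\,\mathrm{diag}(\omega),QZ\rangle|\le\big(C\sqrt{\ell\operatorname{rank}Q}\,\|\omega\|_\infty+\tau\|\omega\|\big)\|Q\|.$$

**(P7)** For all integers $m\ge0$, $V\in\mathcal V_m$ and $N\in\{G\Lambda,\,G'G'^\top,\,WW^\top\}$,
$$|\langle A^\top A,N\rangle-\operatorname{tr}N|\le m\,d^{-1/3}.$$

We work on this event for the rest of Appendix A. Note that (P2) implies $\|Z\|_{\rm op}\le2$.

### A.2 Matching and Expansion

Fix a student and put $E=T_\Theta-T^\circ$. Since $\mathrm{dist}(\Theta)\le r+R_p(\Theta)$, inequality (2) is immediate if $R_p(\Theta)>2R_p^\circ$ or $\|E\|>\sqrt r$. Assume that neither holds.

Set $\varepsilon_0=p/(4\kappa)$ and $\mu_0=(2\kappa^2/\varepsilon_0)^{1/p}$. For each unit let $\zeta_j=y_j\otimes w_j$ and $\sigma_j=\|Z^\top\zeta_j\|_\infty$, and let $i(j)$ attain this maximum. Without changing the unit, choose signs so that $\langle y_j,b_{i(j)}\rangle\ge0$ and $\langle w_j,c_{i(j)}\rangle\ge0$.

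Call a unit *near* if $\sigma_j\ge1/2$ and $\mu_j\le\mu_0$. For each $i$, select if possible one near unit with $i(j)=i$ and $\mu_j\ge1/2$, and relabel it $i$. Let $\mathcal I\subset[r]$ index these matched units, and let $\mathcal J$ index all other units. Put
$$\eta_i^2=(\mu_i-\lambda_i)^2+(1-\sigma_i)+\|x_i-a_i\|^2\qquad(i\in\mathcal I),$$
$$\Delta_1=r-|\mathcal I|+\sum_{\mathcal J}\mu_j^p+\sum_{\mathcal I}\big[(\mu_i-\lambda_i)^2+1-\sigma_i\big],\qquad
\Delta=\Delta_1+\sum_{\mathcal I}\|x_i-a_i\|^2 .$$
Then $\mathrm{dist}(\Theta)\le C\Delta$ and $\Delta\le Cr$. We may assume $\Delta>0$. We write $\mathsf{err}$ for any quantity bounded in absolute value by
$$o(1)\,\Delta+C_\varepsilon\sqrt r\,\|E\|.$$

We classify the units as follows.

- A matched unit is *fine* if $\eta_i\le\delta$, and *coarse* otherwise.
- A unit in $\mathcal J$ is *small* if $\mu_j<\delta^{1/(1-p)}$, *large* if $\mu_j>\delta^{-4/p}$, and *medium* otherwise.

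Let $h$ be the total number of coarse units, medium units and unmatched teacher components. Then $h\le\ell^{C}\Delta$, with an exponent depending only on $p$. Thus $\tau h=o(\Delta)$ when $D$ is large.

For $i\in\mathcal I$, take the orthogonal decompositions $x_i=\alpha_ia_i+x_i'$, $y_i=\beta_ib_i+y_i'$ and $w_i=\gamma_ic_i+w_i'$. We have $\sigma_i=\beta_i\gamma_i$ and $\|x_i'\|,\|y_i'\|,\|w_i'\|\le2\eta_i$. The unit minus its teacher component equals $Y_i+F_i$, where
$$Y_i=(\mu_i\sigma_ix_i-\lambda_ia_i)\otimes z_i+\mu_i\alpha_i\,a_i\otimes(\gamma_i\,y_i'\otimes c_i+\beta_i\,b_i\otimes w_i')\in\mathcal T_i,$$
$$F_i=\mu_i\big(\gamma_i\,x_i'\otimes y_i'\otimes c_i+\beta_i\,x_i'\otimes b_i\otimes w_i'+x_i\otimes y_i'\otimes w_i'\big).\tag{4}$$
For $i\notin\mathcal I$ put $Y_i=-\lambda_ia_i\otimes z_i$. Then
$$E=Y+F,\qquad Y=\sum_iY_i,\qquad F=\sum_{\mathcal I}F_i+\sum_{\mathcal J}\mu_jx_j\otimes\zeta_j .$$
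Let $X$ be the $d\times r$ matrix with columns $Y_iz_i$. Since $\sum_i\|Y_i\|^2\le C\Delta$, (P2) gives
$$\|Y\|\le C\sqrt\Delta,\qquad\|YZ-X\|\le C\tau\sqrt\Delta.\tag{5}$$

**Lemma A.2.** *We have $\langle P-P_0,F\rangle=\mathsf{err}$ and $\sum_{\rm fine}(\mu_i-\lambda_i)^2=\mathsf{err}$.*

*Proof.* At most $\Delta$ units of $\mathcal J$ have $\mu_j>1$. All other rank-one terms of $F$ have total norm at most $C\Delta$. Applying Lemma D.3 to the latter with $s=\Delta/\delta$ gives $F=Q+L_0$, where
$$\operatorname{rank}Q\le2\Delta/\delta,\qquad\|L_0\|\le C\sqrt{\delta\Delta},\qquad|\langle P-P_0,L_0\rangle|\le C\tau\ell\Delta.$$
Since $Q=E-Y-L_0$, we have $\|Q\|\le C\sqrt\Delta+\|E\|$. The first claim follows from (P3).

Set $\omega_i=\langle a_i,Y_iz_i\rangle=\mu_i-\lambda_i+O(\eta_i^2)$ for fine $i$, and $\omega_i=0$ otherwise. Then $\|\omega\|_\infty\le C\delta$ and $\|\omega\|\le C\sqrt\Delta$. Substitute $X=-QZ+(E-L_0)Z+(X-YZ)$ into $\|\omega\|^2=\langle A\,\mathrm{diag}(\omega),X\rangle$. By (P6) and (5),
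$$\|\omega\|^2\le C(\sqrt{\ell\delta}+\tau)\sqrt\Delta\,\|Q\|+C\sqrt\Delta\,\big(\|E\|+\sqrt{\delta\Delta}+\tau\sqrt\Delta\big)=\mathsf{err}.$$
The second claim follows because $\sum_{\rm fine}\eta_i^4\le\delta^2\Delta$. ∎

### A.3 The Adaptive Certificate

Call the fine, coarse and medium units *active*. Each active unit receives a scalar $t_j$, a vector $v_j\in\mathbb R^r$ and a vector $u_j\in\mathbb R^d$.

| Unit | $t_j$ | $v_j$ | $u_j$ |
|---|---|---|---|
| fine | $\lambda_j^{2-p}$ | $e_j$ | $\mu_j\sigma_jx_j/\sqrt{t_j}$ |
| coarse or medium | $\mu_j^{2-p}$ | $v(\zeta_j)$ | $\mu_j^{p/2}x_j$ |

Let $U$ and $V$ have columns $u_j$ and $\sqrt{t_j}\,v_j$. Matched unit $i$ occupies column $i$, medium units occupy columns after the $r$th, and all other columns are zero. Then $V\in\mathcal V_m$ with $m=h(n_0+1)$, which is at most $\Delta$ times a fixed power of $\ell$. From now on $K,G,G',W$ refer to this $V$. By (P4), every near active unit satisfies
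$$\|v_j-e_{i(j)}\|_1\le2(1-\sigma_j+\tau).\tag{6}$$

**Lemma A.3.** *We have*
$$\|V_{[r]}-\Lambda^{1-p/2}\|^2\le C\Delta_1+o(\Delta),\qquad\|AG'\|^2+\|AW\|^2\le C_\varepsilon\Delta_1+o(\Delta).$$

*Proof.* The first bound follows column by column from (6).

Let $\tilde V$ be obtained by setting to zero the medium columns with $\mu_j>1$, of which there are at most $\Delta_1$. Since $\mu^{2-p}\le\mu^p$ for $\mu\le1$, we have $\|\tilde V-V_*\|^2\le C\Delta_1+o(\Delta)$. The matrices $(I+VV^\top)^{-1}$ and $(I+\tilde V\t V^\top)^{-1}$ differ by a matrix of rank at most $\Delta_1$ and operator norm at most $1$. Thus (3) gives $\|G'\|^2\le C_\varepsilon\Delta_1+o(\Delta)$.

The same bound holds for $W=G(V_{[r]}-\Lambda^{1-p/2})+G'\Lambda^{1-p/2}$. Now apply (P7). ∎

**Lemma A.4.** *We have $\|U\|^2\ge\operatorname{tr}(\Lambda^2K_\varepsilon^{-1})+\|U-AGV\|^2+\mathsf{err}$.*

*Proof.* We test $E=Y+F$ against the certificate $P+AG'Z^\top$. Its norm is at most $C_\varepsilon\sqrt r$, so its inner product with $E$ is $\mathsf{err}$. By (P3), $\langle P,Y\rangle=\langle A\Lambda^{p-1},X\rangle$. Together with (5) and Lemmas A.2 and A.3, this gives
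$$\langle AG,X+FZ\rangle=\mathsf{err}.\tag{7}$$
Define
$$H=\sum_{\rm coarse}\mu_ix_i(v_i-\sigma_ie_i)^\top+\sum_{\rm medium}\mu_jx_jv_j^\top,$$
so that $X+A\Lambda+H=UV^\top$. We show that $\langle AG,FZ-H\rangle=\mathsf{err}$.

*Step 1: decomposition.* By (P2), each of $Z^\top z_i-e_i$, $Z^\top(y_i'\otimes c_i)$ and $Z^\top(b_i\otimes w_i')$ is small. Their norms are at most $\tau$, $\tau\|y_i'\|$ and $\tau\|w_i'\|$, respectively. We now examine the terms of $FZ$.

- The first two terms of (4) give elements of $\mathcal C$ of norm at most $C\tau\eta_i^2$.
- For coarse $i$, the third term gives the corresponding term of $H$, plus an element of $\mathcal C$ of norm at most $C\tau$. This follows by expanding $Z^\top\zeta_i$.
- For fine $i$, split $x_i=\alpha_ia_i+x_i'$ in the third term. The $x_i'$ part has norm at most $C\delta\eta_i^2$. By (P4), the other part is $a_in_i^\top$ plus an element of $\mathcal C$ of norm at most $C\tau\eta_i^2$, where $\|n_i\|_1\le C\eta_i^2$. Also $|(n_i)_i|\le C\tau\eta_i^2$, because $y_i'\otimes w_i'\perp z_i$.
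- A medium unit gives its term of $H$, plus an element of $\mathcal C$ of norm at most $\tau\mu_j$.
- A small unit gives an element of $\mathcal C$ of norm at most $2\mu_j\le2\delta\mu_j^p$.
- There are at most $s:=\delta^4\Delta$ large units.

Let $N_0$ have rows $n_i^\top$ for fine $i$ and zero rows otherwise. We have obtained
$$FZ-H=S_0+AN_0+L_1,$$
where $S_0\in\mathcal C_s$ and $L_1$ is a sum of elements of $\mathcal C$ of total norm at most $C\delta\Delta$.

*Step 2: the term $AN_0$.* At most $Cs$ columns of $N_0$ have $\ell_1$ norm above $\delta^{-4}$. Let $N_1$ be $N_0$ with those columns set to zero. Then $A(N_0-N_1)\in\mathcal C_{Cs}$. By (P1),
$$\|AN_1\|^2\le\|N_1\|^2+Cd^{-1/3}\delta^{-4}\Delta\le C\delta^2\Delta,\qquad
|\langle A\Lambda^{p-1},AN_1\rangle|\le C(\tau+d^{-1/3})\Delta.$$
Using Lemma A.3 for the $G'$ part, we get $\langle AG,AN_1\rangle=o(\Delta)$.

*Step 3: the term $L_1$.* Since $m\le sd$, (P5) applies to $\mathcal C_t$ for every $t\ge s$. Here we round $t$ up if $t\ge1$, and note that $\mathcal C_t=\{0\}$ if $t<1$. Lemma D.3 gives $L_1=L^{(s)}+L_2$ with
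$$L^{(s)}\in\mathcal C_s,\qquad\|L_2\|\le C\sqrt\Delta/\delta,\qquad|\langle AG,L_2\rangle|\le C_\varepsilon\ell^{3/2}\delta\Delta=o(\Delta).$$

*Step 4: the remaining terms.* Their sum is $S=S_0+A(N_0-N_1)+L^{(s)}\in\mathcal C_{Cs}$. Its individual terms may be very large, but
$$S=EZ-YZ-H-AN_1-L_2 .$$
Write $H=U_1(V_1-V_2)^\top$, where $U_1,V_1$ are the coarse and medium columns of $U,V$. The matrix $V_2$ has column $\sqrt{t_i}\sigma_ie_i$ for coarse $i$ and zero columns for medium units. We have $\|U_1\|\le C\sqrt\Delta/\delta$ and $\|G(V_1-V_2)\|_{\rm op}\le C_\varepsilon$. Also $\|H\|\le\ell^C\Delta$. Hence
$$\|SG^\top\|+d^{-5}\|S\|\le C_\varepsilon\big(\sqrt\Delta/\delta+\|E\|\big).$$
Since $\sqrt{s\ell}=\delta^2\sqrt{\ell\Delta}$, (P5) gives $\langle AG,S\rangle=\mathsf{err}$.

*Conclusion.* Put $N=G\Lambda=\Lambda K_\varepsilon^{-1}\Lambda$. Equation (7) now reads $\langle AGV,U\rangle=\langle A^\top A,N\rangle+\mathsf{err}$. Since $GKG^\top\preceq N$,
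$$\|U\|^2-\|U-AGV\|^2=2\langle AGV,U\rangle-\|AGV\|^2\ge\langle A^\top A,N\rangle+\mathsf{err}.$$
The lemma follows from (P7). ∎

### A.4 A Matrix Inequality

**Lemma A.5.** *Let*
$$\mathcal G=\tfrac p2\operatorname{tr}(\Lambda^2K_\varepsilon^{-1})+(1-\tfrac p2)\sum_{\rm active}t_j^q-R_p^\circ .$$
*With $C$ independent of $\varepsilon$,*
$$\mathcal G\ge C^{-1}\Big(r-|\mathcal I|+\sum_{\rm coarse}\big[(\mu_i-\lambda_i)^2+1-\sigma_i\big]+\sum_{\rm medium}\mu_j^p\Big)-C\varepsilon^q\Delta_1-o(\Delta).$$

*Proof.* Let $\Gamma=\sum_{\rm coarse,\,medium}\mu_j^p(1-\sigma_j)$. Let $k$ be the number of eigenvalues of $K$ below $\varepsilon$. A corresponding unit eigenvector $f$ has $\|V_{[r]}^\top f\|\le1/2$, whereas $\|\Lambda^{1-p/2}f\|\ge1$. Lemma A.3 therefore gives $k\le C\Delta_1+o(\Delta)$. We prove two lower bounds on $\mathcal G$.

*First bound.* For $\lambda,t>0$, the weighted AM–GM inequality gives
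$$\varphi_\lambda(t):=\tfrac p2\lambda^2/t+(1-\tfrac p2)t^q-\lambda^p\ge0 .$$
Apply this in an eigenbasis $(f_l)$ of $K_\varepsilon$, and then use Jensen's inequality:
$$\tfrac p2\operatorname{tr}(\Lambda^2K_\varepsilon^{-1})+(1-\tfrac p2)\operatorname{tr}K_\varepsilon^q\ge\sum_l\|\Lambda f_l\|^p\ge R_p^\circ .$$
Concavity also gives $\operatorname{tr}K^q=\operatorname{tr}(V^\top V)^q\le\sum_jt_j^q\|v_j\|^{2q}$. For coarse and medium units, $\|v_j\|^2\le\sigma_j$ by (P4). Hence
$$\mathcal G\ge C^{-1}\Gamma-\varepsilon^qk.\tag{8}$$

*Second bound.* Let $s_i$ be the sum of $t_j$ over near active units with $i(j)=i$. Define
$$D_0=\mathrm{diag}(\max\{s_i,\varepsilon_0\}),\qquad K_0=D_0+\sum_{j\text{ active},\ \mu_j>\mu_0}t_jv_jv_j^\top .$$
Then $K_\varepsilon\preceq K_0+\Xi$, where, with sums over active units,
$$\Xi=(K_\varepsilon-K)+\sum_{\rm near}t_j\big(v_jv_j^\top-e_{i(j)}e_{i(j)}^\top\big)+\sum_{\sigma_j<1/2,\ \mu_j\le\mu_0}t_jv_jv_j^\top .$$
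By (6), $\|\Xi\|_{\rm tr}\le\varepsilon k+C\Gamma+o(\Delta)$.

The inequality $K_\varepsilon^{-1}\succeq K_0^{-1}-K_0^{-1}(K_\varepsilon-K_0)K_0^{-1}$ gives
$$\operatorname{tr}(\Lambda^2K_\varepsilon^{-1})\ge\operatorname{tr}(\Lambda^2K_0^{-1})-\kappa^2\varepsilon_0^{-2}\|\Xi\|_{\rm tr}.$$
Each rank-one term added to $D_0$ lowers the weighted trace of the inverse by at most $\kappa^2/\varepsilon_0\le\mu_j^p/2$. Consequently,
$$\mathcal G\ge\sum_i\Phi_i+\frac14\sum_{\text{active, not near}}\mu_j^p-C\Gamma-C\varepsilon k-o(\Delta),\tag{9}$$
where
$$\Phi_i=\frac{p\lambda_i^2}{2\max\{s_i,\varepsilon_0\}}+(1-\tfrac p2)\sum_{\text{near active},\ i(j)=i}t_j^q-\lambda_i^p .$$

Fix $i$. Let $t_{\max}\le\mu_0^{2-p}$ be the largest $t_j$ in this sum, or zero if the sum is empty. Let $\Sigma$ be the sum of $t_j^q$ over its other terms. We claim that
$$\Phi_i\ge C^{-1}\big[(t_{\max}-\lambda_i^{2-p})^2+\Sigma\big].\tag{10}$$
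If $s_i<\varepsilon_0$, then $\Phi_i\ge1+\Sigma/2$ and the claim holds. Otherwise concavity gives $s_i^q\le t_{\max}^q+q\Sigma$, so
$$\Phi_i\ge\varphi_{\lambda_i}(s_i)+(1-q)\Sigma/2.$$
The function $\varphi_\lambda$ decreases to a nondegenerate minimum at $\lambda^{2-p}$ and then increases. Thus $\varphi_{\lambda_i}(s_i)\ge C^{-1}\min\{1,(s_i-\lambda_i^{2-p})^2\}$. Since $0\le s_i-t_{\max}\le C\Sigma$ and $t_{\max}$ is bounded, (10) follows.

If the matched unit attains $t_{\max}$, then (10) controls the cost of the other units in the sum, and also $(\mu_i-\lambda_i)^2$ when $i$ is coarse. In every other case, either $\Sigma\ge1/2$ or $t_{\max}\le1/2$. The bracket in (10) is then at least a constant, so it also controls $1+t_{\max}^q$ and any bounded weight error. Therefore
$$\sum_i\Phi_i\ge C^{-1}\Big(r-|\mathcal I|+\sum_{\rm coarse}(\mu_i-\lambda_i)^2+\sum_{\text{near medium}}\mu_j^p\Big).$$
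Adding a sufficiently large constant multiple of (8) to (9) proves the lemma. ∎

### A.5 Completion of the Proof

For coarse and medium units, $\mu_j^p=\frac p2\|u_j\|^2+(1-\frac p2)t_j^q$. For fine units, Taylor expansion at $\mu_i=\lambda_i$ gives
$$\mu_i^p\ge\tfrac p2\|u_i\|^2+(1-\tfrac p2)t_i^q+C^{-1}(1-\sigma_i)-C(\mu_i-\lambda_i)^2 .$$
Sum these relations and add the costs of the small and large units. Lemmas A.2, A.4 and A.5 give
$$R_p(\Theta)-R_p^\circ\ge\tfrac p2\|U-AGV\|^2+(C^{-1}-C\varepsilon^q)\Delta_1+\mathsf{err}.$$
Choose $\varepsilon$ so that $C\varepsilon^q\le C^{-1}/2$.

For $i\in\mathcal I$, the column $u_i$ is a positive multiple of $x_i$ with norm bounded below. Hence, by Lemma A.3,
$$\sum_{\mathcal I}\|x_i-a_i\|^2\le C\|U_{[r]}-A\Lambda^{p/2}\|^2\le C\|U-AGV\|^2+C_\varepsilon\Delta_1+o(\Delta).$$
The last two displays imply
$$R_p(\Theta)-R_p^\circ\ge(C_\varepsilon^{-1}-o(1))\Delta-C_\varepsilon\sqrt r\,\|E\|.$$
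For large $d$ this proves (2). ∎

## B. Proof of Proposition A.1

Put $\rho=\ell^{-C_0/2}$, so that $r\le\rho^2d^2$. In this appendix the exponents in $\ell^C$ are absolute constants. "With high probability" means with failure probability at most $d^{-50}$. We repeatedly use the following bound for $u$ uniform on $\mathbb S^{n-1}$:
$$\mathbb Ee^{\langle u,x\rangle}\le e^{\|x\|^2/2n}.\tag{11}$$

### B.1 Tangent Spaces

**Lemma B.1.** *Suppose that the three factor families are independent and uniform on spheres in dimensions between $d/\ell^2$ and $d$. With high probability:*

- *distinct vectors of a family have inner product at most $\ell^C/\sqrt d$ in absolute value;*
- *each factor matrix has operator norm at most $\ell^C\rho\sqrt d$;*
- *(P2) holds with $\ell^C\rho$ in place of $\tau$.*

*Proof.* The first two statements follow from (11) and Lemma D.1(a).

Let $\mathcal T_i^k$ be the subspace of $\mathcal T_i$ in which only factor $k$ varies, and let $\Pi_i^k$ be its orthogonal projection. Every element of $\mathcal T_i$ is an orthogonal sum of three elements, one from each $\mathcal T_i^k$. It therefore suffices to treat a fixed pair $k,k'$.

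Fix $S\subset[r]$ and condition on its components. Let $L$ be the summation map on $\bigoplus_{l\in S}\mathcal T_l^k$. Since $\|\mathbb E\Pi_i^k\|_{\rm op}\le\ell^4/d^2$, Lemma D.1(a) gives $\|L\|_{\rm op}\le\ell^C$. The matrices $L^*\Pi_i^{k'}L$, $i\notin S$, are independent and positive semidefinite. The sum of their means has norm at most $\ell^C\rho^2$.

For $(k,k')=(1,1)$ and $(1,2)$, the norm of the $i$th matrix is, respectively,
$$\sum_{l\in S}\langle b_l,b_i\rangle^2\langle c_l,c_i\rangle^2,\qquad
\max_{\|u\|=1}\sum_{l\in S}\langle b_l,u\rangle^2\langle c_l,c_i\rangle^2 .$$
Both are at most $\ell^C\rho^2$ by the first two statements, and the other pairs are symmetric. Replace any matrix violating this bound by zero, which only lowers its mean. Lemma D.1(a) then bounds the bilinear form between $S$ and its complement by $\ell^C\rho$.

Finally, label $[r]$ by distinct nonzero vectors of a binary vector space of size at most $2r$, and let $S_\xi=\{i:\langle i,\xi\rangle=0\}$. Pairwise independence gives
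$$\sum_{i\ne l}=4\,\mathbb E_\xi\sum_{l\in S_\xi,\ i\notin S_\xi}.$$
A union bound over $\xi$ finishes the proof. ∎

This proves (P1) and (P2).

### B.2 Construction of the Fixed Certificate

Write $\nabla_iQ=(Q(\cdot,b_i,c_i),Q(a_i,\cdot,c_i),Q(a_i,b_i,\cdot))$. The tangency condition in (P3) is
$$\nabla_iP=\lambda_i^{p-1}(a_i,b_i,c_i).$$
The *cross-talk* of a sum $\sum_iQ_i$ is the collection $(\sum_{i\ne j}\nabla_jQ_i)_{j\in[r]}$, which consists of three families of vectors. The error of $P_0$ in the tangency condition is its cross-talk.

Divide the coordinates into $L=\lceil5\ell\rceil+3$ blocks of nearly equal size. With high probability, each block of each teacher vector has squared norm in $[1/(2L),2/L]$. Condition on these norms. The directions of the blocks are then independent and uniform.

For a family $f=(f_i)$, with column matrix $[f]$, put
$$\|f\|_\star=\max\Big\{\max_i\|f_i\|,\ \frac{\|[f]\|_{\rm op}}{\rho\sqrt d}\Big\}.$$

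**Lemma B.2.** *Let $u_i$ and $u_i'$ be the directions of a fixed block of $b_i$ and a fixed block of $c_i$. Suppose that $f$ depends only on the other block directions, and let $Q=\sum_if_i\otimes u_i\otimes u_i'$. With high probability,*
$$\|Q\|_{\rm lr}+\|Q\|/\sqrt r\le\ell^C\|f\|_\star,$$
*and each cross-talk family of $Q$ has $\|\cdot\|_\star$ at most $\ell^C\rho\|f\|_\star$. The same holds after permuting the three factors.*

*Proof.* Assume $\|f\|_\star=1$. By Lemmas B.1 and D.1(a), the matrices
$$[f_i\otimes u_i],\qquad[f_i\otimes u_i'],\qquad[a_i\otimes u_i']\tag{12}$$
have operator norm at most $\ell^C$. This bounds $\|Q\|$.

For a fixed unit tensor $Q'$, condition on $f$ and $u$. By (11) and (12), $\langle Q,Q'\rangle$ is subgaussian with variance proxy $\ell^C/d$. Lemma D.2 supplies a net of size $e^{Csd\ell}$ for the unit tensors of rank at most $s$. A union bound over these nets bounds $\|Q\|_{\rm lr}$.

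Up to scalar factors at most one, the first two cross-talk families are
$$g_j=\sum_{i\ne j}\langle u_i,u_j\rangle\langle u_i',u_j'\rangle f_i,\qquad
g_j'=\sum_iN_{ji}u_i,\qquad N_{ji}=\mathbf 1_{i\ne j}\langle f_i,a_j\rangle\langle u_i',u_j'\rangle .$$
The third is symmetric to the second.

By Lemma B.1, the coefficient matrix of $g$ has operator norm at most $\ell^C\rho$, so $\|[g]\|_{\rm op}\le\ell^C\rho^2\sqrt d$. Randomizing the signs of the $u_i$ and applying Lemma D.1(b) gives $\|g_j\|\le\ell^C\sqrt r/d\le\ell^C\rho$.

The matrix $N$ is independent of $u$. By Lemma B.1, its rows and columns have norm at most $\ell^C\rho$. By (12), $\|N\|_{\rm op}\le\ell^C$. Sign randomization and Lemma D.1(b) now give
$$\|g_j'\|\le\ell^C\rho,\qquad\|[g']\|_{\rm op}\le\ell^C\big(\|N\|_{\rm op}+\rho\|[u]\|_{\rm op}\big)\le\ell^C\rho^2\sqrt d .$$
The last step uses $\rho^2\sqrt d\ge1$. ∎

*Proof of (P3).* Split $P_0$ into its $L^3$ block subtensors. By Lemma B.2, the cross-talk of each has size at most $\ell^C\rho$ in $\|\cdot\|_\star$. It is supported on, and depends only on, at most three blocks. We cancel each of these residuals separately.

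Suppose that a residual $(g_i^1,g_i^2,g_i^3)_i$ is supported on, and depends only on, the blocks used so far. Each triple is the gradient of a trilinear form, so
$$\nu_i:=\langle g_i^1,a_i\rangle=\langle g_i^2,b_i\rangle=\langle g_i^3,c_i\rangle .$$
Choose an unused block. Let $\bar a_i,\bar b_i,\bar c_i$ be the restrictions of $a_i,b_i,c_i$ to this block, each divided by its squared norm. Thus $\langle\bar a_i,a_i\rangle=1$, and likewise for the other factors. Put
$$Q_i=(g_i^1-\tfrac23\nu_i\bar a_i)\otimes\bar b_i\otimes\bar c_i+\bar a_i\otimes(g_i^2-\tfrac23\nu_i\bar b_i)\otimes\bar c_i+\bar a_i\otimes\bar b_i\otimes(g_i^3-\tfrac23\nu_i\bar c_i).$$
Direct substitution gives $\nabla_iQ_i=(g_i^1,g_i^2,g_i^3)$.

Subtracting $\sum_iQ_i$ therefore replaces the residual by minus the cross-talk of $\sum_iQ_i$. The new residual involves only one additional block. Lemma B.2 applies to each of the three sums in $\sum_iQ_i$, so the size of the residual is multiplied by at most $\ell^C\rho\le1/2$.

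Perform $L-3$ steps for each subtensor. The corrections have total $\|\cdot\|_{\rm lr}$ at most $\ell^C\rho$ and total Frobenius norm at most $\ell^C\rho\sqrt r$. The remaining residual has Euclidean norm at most $d^{-2}$.

By (P2), the summation map on $\bigoplus_i\mathcal T_i$ has least singular value at least $1/2$. A final correction of Frobenius norm at most $2d^{-2}$ thus gives exact tangency. Since $\|\cdot\|_{\rm lr}\le\|\cdot\|$ and $\|P_0\|^2\le(1+\tau)r$, (P3) follows. ∎

### B.3 Uniform Concentration

*Proof of (P4).* Condition on the $b_i$. For fixed unit $y,w$, put $\omega_i=\min\{\langle b_i,y\rangle^2,\tau^2/\ell^2\}$. By (11), $\mathbb E\exp(td\langle c_i,w\rangle^2)\le e^{2t}$ for $0\le t\le1/4$. Thus, with failure probability at most $e^{-u}$,
$$\sum_i\omega_i\langle c_i,w\rangle^2\le\frac2d\sum_i\omega_i+\frac{4\tau^2u}{\ell^2d}.$$
Here $\sum_i\omega_i\le\ell^C\rho^2d$. Taking $u=Cd\ell$ and a $d^{-5}$-net of pairs $(y,w)$ shows that the left side is at most $\tau^2/4$ for all $y,w$.

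Let $S=\{i:|\langle b_i,y\rangle|>\tau/\ell\}$. The Gram matrices of $(b_i)_{i\in S}$ and $(c_i)_{i\in S}$ have norm at most $\chi=1+|S|d^{-1/3}$. Hence $|S|\tau^2/\ell^2\le\chi$, which gives $|S|\le n_0$. By Cauchy–Schwarz, the restriction of $Z^\top\zeta$ to $S$ has $\ell_1$ norm at most $\chi$. This restriction divided by $\chi$ is the required $v(\zeta)$. ∎

*Proof of (P5) and (P6).* Condition on $Z$. After fixing the supports of the sparse vectors, $\mathcal C_s$ is the image of a cubic map in at most $4sd$ variables. By Lemma D.2, its unit elements have a $d^{-10}$-net of size $e^{Csd\ell}$.

Choosing positions and rounding entries gives a $d^{-20}$-net of $\mathcal V_m$ of size $e^{Cm\ell}$. By (3), it also approximates the associated matrices $G$.

For fixed $S$ and $G$, (11) shows that $\langle AG,S\rangle=\langle A,SG^\top\rangle$ has variance proxy $\|SG^\top\|^2/d$. A union bound over the nets and over $s$ proves (P5). The term $d^{-5}\|S\|$ absorbs the rounding error.

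The same argument applies when $G$ ranges over diagonal matrices with at most $sd$ nonzero entries, all in $[-1,1]$. For (P6), let $s=\operatorname{rank}Q\ge1$, so that $QZ\in\mathcal C_s$. The $sd$ largest entries of $\omega$ contribute at most $C\sqrt{s\ell}\,\|\omega\|_\infty\|Q\|$. Any other entries are bounded by $\|\omega\|/\sqrt{sd}$. Using $\lceil r/d\rceil$ in place of $s$, they contribute at most $C\sqrt\ell\rho\,\|\omega\|\|Q\|$. ∎

*Proof of (P7).* Fix $V\in\mathcal V_m$. If row $i$ and column $i$ of $V$ agree with those of $V_*$, then row $i$ of $K$ is $\lambda_i^{2-p}e_i^\top$. The off-diagonal part $N^\circ$ of each matrix in (P7) is therefore supported on at most $2m$ indices. Thus $\|N^\circ\|_{\rm op}\le C_\varepsilon$ and $\|N^\circ\|^2\le C_\varepsilon m$. The case $m=0$ is immediate.

Let $A'$ be an independent copy of $A$. Decoupling (Vershynin, 2018, Section 6.1), followed by two applications of (11), gives for $|t|=\sqrt d$
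$$\mathbb Ee^{t\langle A^\top A,N^\circ\rangle}\le\mathbb Ee^{4t\langle A^\top A',N^\circ\rangle}\le\det\Big(I-\frac{16t^2(N^\circ)^2}{d^2}\Big)^{-d/2}\le e^{C_\varepsilon m}.$$
A deviation of $md^{-1/3}/2$ thus has probability at most $2\exp(C_\varepsilon m-md^{1/6}/2)$. A union bound over $m\ge1$ and the net of $\mathcal V_m$ completes the proof. ∎

## C. Proof of Theorem 4.2

We use the small-ball method of Koltchinskii and Mendelson (2015). Discard samples so that $n=\lceil d\max\{r,d\}\ell^5\rceil$. Write $\mathcal A(Q)=(Q(g_t,g_t',g_t''))_{t\in[n]}$. The following two properties hold together with probability at least $1-d^{-10}$.

**(a)** *Every $Q$ of rank at most $2r\ell^4$ satisfies $\|\mathcal A(Q)\|_1\ge n\|Q\|/200$.*

For unit $Q$, the variable $Q(g,g',g'')$ has second moment $1$ and fourth moment at most $27$. By Paley–Zygmund, its absolute value is at least $1/2$ with probability at least $1/48$. By the sign-pattern bound in Lemma D.2, the events $\{Q(g,g',g'')^2\ge\|Q\|^2/4\}$ have VC dimension $O(rd\ell^4)=o(n)$. Uniform convergence gives (a).

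**(b)** *For every unit rank-one $B$, we can write $\mathcal A(B)=f(B)+f'(B)$ with $\|f(B)\|_\infty\le C\ell^{3/2}$ and $\|f'(B)\|_1\le C(d\ell)^{3/2}$.*

A union bound shows that any $d$ vectors from any one of the three inputs form a matrix of operator norm at most $\sqrt{C_1d\ell}$. For each factor of $B$, fewer than $d$ samples therefore have squared inner product above $C_1\ell$. Let $f'(B)$ be the restriction of $\mathcal A(B)$ to the union of these three sets. Its $\ell_1$ norm is at most $(3C_1d\ell)^{3/2}$, which gives (b).

Now suppose that $\Theta$ interpolates and $R_p(\Theta)\le R_p^\circ$. Then $E=T_\Theta-T^\circ$ satisfies $\mathcal A(E)=0$, and Theorem 3.2 gives $\mathrm{dist}(\Theta)\le C\sqrt r\|E\|$. At most $\kappa r$ units have $\mu_j>1$. Using an optimal matching, we can therefore write
$$E=Q_0+L,\qquad\operatorname{rank}Q_0\le(2+\kappa)r,\qquad L=\sum_j\mu_jB_j,\qquad\sum_j\mu_j\le C\sqrt r\|E\|,$$
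where the $B_j$ are unit rank-one tensors.

Apply Lemma D.3 with $s=r\ell^4$ to the vectors $\mu_j(B_j,f(B_j)/\sqrt n)$. This gives $L'=\sum_j\mu_j'B_j$ with at most $s$ terms, $\sum_j\mu_j'\le C\ell^{3/2}\sqrt r\|E\|$, and
$$\|L-L'\|+\frac1{\sqrt n}\Big\|\sum_j(\mu_j-\mu_j')f(B_j)\Big\|\le C\ell^{-1/2}\|E\|.$$
For $Q=Q_0+L'$ we have $\|Q\|\ge\|E\|/2$. By (b),
$$\frac{\|\mathcal A(Q)\|_1}n=\frac{\|\mathcal A(L'-L)\|_1}n\le C\Big(\ell^{-1/2}+\frac{\ell^3\sqrt{rd^3}}n\Big)\|E\|=o(1)\|E\|.$$
This contradicts (a) unless $E=0$. Theorem 3.2 then gives $\mathrm{dist}(\Theta)=0$. The statement about minimum-norm interpolants follows from (1). ∎

## D. Auxiliary Lemmas

**Lemma D.1** (Tropp, 2012). *For matrices whose dimensions are polynomial in $d$, each of the following holds with probability at least $1-d^{-100}$.*

*(a) If $X_i\succeq0$ are independent and $\|X_i\|_{\rm op}\le b$, then*
$$\Big\|\sum_iX_i\Big\|_{\rm op}\le C\Big(\Big\|\sum_i\mathbb EX_i\Big\|_{\rm op}+b\ell\Big).$$

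*(b) If the $X_i$ are fixed and the $\xi_i$ are independent uniform signs, then*
$$\Big\|\sum_i\xi_iX_i\Big\|_{\rm op}^2\le C\ell\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|_{\rm op},\Big\|\sum_iX_i^\top X_i\Big\|_{\rm op}\Big\}.$$

**Lemma D.2.** *Any $N\ge k$ real polynomials of degree at most $b$ in $k$ variables realize at most $(8ebN/k)^k$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Consequently, if $f$ is a cubic map from $\mathbb R^k$ to a space of dimension at most $d^3$, the unit vectors in its image have a $d^{-10}$-net of size $e^{Ck\ell}$.*

*Proof.* Apply the cited bound to the polynomials $f_i-t$, where $t$ ranges over a grid of mesh $d^{-12}$ in $[-1,1]$. Repeat polynomials if there are fewer than $k$. Two unit vectors in the image with the same sign pattern are within $d^{-10}$ of each other. ∎

**Lemma D.3.** *Let $\mathcal S$ be a subset of a Euclidean space that is closed under scalar multiplication, and let $\mathcal S_t$ denote the sums of at most $t$ of its elements. Suppose that $L=\sum_jL_j$, with $L_j\in\mathcal S$ and $\sum_j\|L_j\|\le\nu$. For every real $s>0$ there is $L^{(s)}=\sum_jk_jL_j$, with $k_j\ge0$ and at most $s$ nonzero terms, such that*
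$$\sum_jk_j\|L_j\|\le\nu,\qquad\|L-L^{(s)}\|\le2\nu/\sqrt s .$$
*Suppose also that $\mathcal S_{d^2}$ is the whole space, and that a linear functional $\psi$ satisfies $|\psi(X)|\le\chi\sqrt t\,\|X\|$ for all $t\ge s$ and $X\in\mathcal S_t$. Then $|\psi(L-L^{(s)})|\le C\chi\ell\nu$.*

*Proof.* The first part is Maurey's argument (Pisier, 1981). For $s<1$ take $L^{(s)}=0$. Otherwise sample $\lfloor s\rfloor$ terms independently with probabilities proportional to their norms, and form the unbiased average. Its mean squared error is at most $\nu^2/\lfloor s\rfloor$.

For the second part, telescope over $t=s,2s,4s,\dots$, stopping at the first $t\ge d^2$. Each difference $L^{(2t)}-L^{(t)}$ lies in $\mathcal S_{3t}$ and has norm at most $4\nu/\sqrt t$, so it contributes at most $C\chi\nu$. Differences with $2t<1$ vanish, which leaves $O(\ell)$ terms. The final remainder lies in $\mathcal S_t$ and contributes at most $2\chi\nu$. ∎
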